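# Online Optimization: The Memory Needed to Compete with Every Dynamic Comparator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single adaptive step size suffices to compete with the sequence of minimizers of the losses. The known methods that compete optimally with *every* comparator sequence store logarithmically many iterates. We show that this is necessary. Up to a factor $O(m)$, and at all path lengths at once, any deterministic first-order method that carries $m$ vectors between rounds is no better in the worst case than $m$ copies of gradient descent with constant step sizes. For fixed $m$, the best such method misses the minimax dynamic regret by a factor of order $T^{1/(4m+2)}$, and attaining the minimax rate takes $\Theta(\log T)$ vectors. Against an oblivious adversary, randomization changes the answer: one step size, tuned with one random number, is optimal for all comparators. Finally, we show that randomization does not improve the exponent for regret on every interval.

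## I. Introduction

We study online convex optimization over $T$ rounds. In round $t$ a learner plays a point $x_t$ of a convex set $\mathcal X$, nature reveals a convex loss $f_t$, and the learner pays $f_t(x_t)$. The *dynamic regret* against a sequence $u=(u_1,\dots,u_T)$ and the *path length* of that sequence are

$$\mathbf{Reg}_T(u)\triangleq\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad C_T(u)\triangleq\sum_{t=2}^T\|u_t-u_{t-1}\|.$$

Gradient descent with step size $\eta$ has regret of order $\eta T+(1+C_T(u))/\eta$ [1]. The best choice of $\eta$ gives the minimax rate $\sqrt{T(1+C_T(u))}$. That choice depends on $u$, which the learner never observes.

There have been two responses to this difficulty. The first is to tune the step size from data. Jadbabaie, Rakhlin, Shahrampour and Sridharan [2] do so for Optimistic Mirror Descent [3], which receives a guess $M_t$ of each gradient. Their non-monotone step size adapts to

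$$D_T\triangleq\sum_{t=1}^T\|\nabla f_t(x_t)-M_t\|^2,\qquad V_T\triangleq\sum_{t=2}^T\sup_{x\in\mathcal X}|f_t(x)-f_{t-1}(x)|,$$

and to the path length of the minimizers $x_t^*$ of the losses. They restrict their main result to this one comparator because tuning requires a quantity that the learner can compute. The restriction is costly, since noise alone can make $C_T(x^*)$ linear in $T$.

The second response, due to Zhang, Lu and Zhou [4], is to run about $\log T$ copies of gradient descent and aggregate them. This attains the minimax rate for every comparator. Later methods likewise maintain a vector for each of logarithmically many scales [5]–[8], and several works seek to reduce the overhead [9]–[11]. These results leave open whether a better tuning rule could have served all comparators and, more generally, how many vectors are needed.

Our first contribution answers both questions for deterministic methods. We allow a method to carry $m$ vectors between rounds and to combine them with each new gradient, using coefficients that depend on the entire history in any way. We characterize the regret guarantees of such methods: up to a factor $O(m)$, they are exactly those of $m$ constant step sizes. Thus the method of [2] cannot be extended to all comparators by any deterministic change of its tuning, and the ensemble of [4] has the optimal order of size. The lower bound needs only linear losses in dimension $O(m)$.

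Our second contribution is a positive answer to the tuning problem when the losses are fixed in advance. We give a randomized step-size rule for the optimistic update of [2] that attains the minimax rate in expectation for every comparator. It adapts to the quality of the guesses and loses no logarithmic factor.

We then turn to regret on every interval. Here we prove a lower bound with the same exponent $1/(4m+2)$, even for randomized methods facing losses fixed in advance. This separates interval regret from dynamic regret.

## II. Preliminaries and Problem Formulation

### A. Notation

Norms are Euclidean, $\mathcal X$ is the unit ball of $\mathbb R^d$, and $\Pi$ is the projection onto $\mathcal X$. Losses are convex, with a fixed selection of subgradients of norm at most one. We write $\nabla_t=\nabla f_t(x_t)$. The horizon $T$ is known, and $f_t$ is revealed in full after round $t$.

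For an interval $I$, $C_I(u)$ is the path length of $u$ within $I$. A *switch* is a round with $u_t\ne u_{t-1}$. Nature is *oblivious* if the losses and guesses do not depend on the learner's random choices.

The *profile* of a method is its worst-case regret as a function of the path length:

$$\rho(C)\triangleq\sup_{f_1,\dots,f_T}\ \sup_{u:\,C_T(u)\le C}\mathbf{Reg}_T(u).$$

For a finite nonempty set $\mathcal H$ of positive step sizes, define

$$B_{\mathcal H}(C)\triangleq\min\Big\{T,\ \min_{\eta\in\mathcal H}\Big(\eta T+\frac{1+C}{\eta}\Big)\Big\}.$$

### B. Methods that keep $m$ vectors

**Definition.** A method *keeps $m$ vectors* if, together with $x_t$, it selects a subspace $\mathcal S_t\subseteq\mathbb R^d$, its *memory*, such that

$$\dim\mathcal S_t\le m,\qquad x_t\in\mathcal S_t,\qquad \mathcal S_{t+1}\subseteq\mathcal S_t+\mathbb R\nabla_t. \tag{1}$$

The initial memory $\mathcal S_1$ is fixed. Otherwise, $x_t$ and $\mathcal S_t$ may depend arbitrarily on $f_1,\dots,f_{t-1}$. We write $P_t$ for the orthogonal projector onto $\mathcal S_t$.

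Since $\Pi$ is a rescaling, the update $x_{t+1}=\Pi(x_t-\eta_t\nabla_t)$ keeps one vector under every step-size rule. This includes the method of [2] with the Euclidean regularizer and $M_t=0$. Momentum, iterate averaging, or the guess $M_t=\nabla_{t-1}$ each add one vector. An ensemble of $m$ copies of gradient descent, all fed $\nabla_t$, keeps $m$ vectors.

The definition also covers every deterministic coordinate-free gradient method whose state consists of $m$ vectors and any number of rotation-invariant scalars. Such an update commutes with the reflection that fixes the span of its input vectors, so its outputs lie in that span.

We count vectors, and make no claim about bits or running time. Updates that treat coordinates separately, such as diagonal preconditioning, are outside (1). On the other hand, (1) permits unlimited side computation. A method may even simulate a full ensemble in order to choose its coefficients.

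### C. Comparing with existing bounds

In the table, $\tilde O$ hides powers of $\log T$, and $\Theta_m$ hides factors depending only on $m$. Vector counts refer to $M_t=0$.

| Reference | Benchmark | Vectors | Regret |
|---|---|---|---|
| [1] | all $u$ | $1$ | $O(\sqrt T(1+C_T(u)))$ |
| [2] | minimizers | $1$ | $\tilde O(\sqrt{(1+D_T)(1+C_T(x^*))})$ |
| [4] | all $u$ | $O(\log T)$ | $O(\sqrt{T(1+C_T(u))})$ |
| [11] | intervals of length $\ell$ | $O(\epsilon^{-1}\log\log T)$ | $\tilde O(\ell^{1/2+\epsilon})$ |
| Here, deterministic | all $u$ | $m$ | $R\sqrt{T(1+C_T(u))}$, best $R=\Theta_m(T^{1/(4m+2)})$ |
| Here, randomized, oblivious | all $u$ | $1$ | $O(\sqrt{T(1+C_T(u))})$ |
| Here, randomized, oblivious | intervals of length $\ell$ | $m$ | $R\sqrt\ell$, best $R=\Theta_m(T^{1/(4m+2)})$ |

The closest model we know is that of Arjevani and Shamir [12], who study offline methods that store finitely many iterates and use coefficients chosen obliviously. The memory lower bounds of [13], [14] count bits and concern static benchmarks. Sahu, Hogan and Wells [15] prove tracking lower bounds specifically for momentum methods. We know of no earlier lower bound on the number of vectors needed to adapt to the path length.

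## III. Main Results

### A. Constant Step Sizes and Ensembles

The Euclidean form of Optimistic Mirror Descent (**OMD**) is

$$x_t=\Pi(\hat x_{t-1}-\eta_tM_t),\qquad \hat x_t=\Pi(\hat x_{t-1}-\eta_t\nabla_t). \tag{2}$$

With $M_t=0$ it is gradient descent. The following lemma collects known arguments from [1]–[4] in the form that we need. All proofs are in the Appendix.

**Lemma 1.** *(a) If OMD uses step size $\eta$ throughout an interval $I$, then from any starting point and for every $u$,*

$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le\frac{2+C_I(u)}{\eta}+\frac\eta2\sum_{t\in I}\|\nabla_t-M_t\|^2.$$

*(b) If $|\mathcal H|\le m$, some deterministic method that keeps $m$ vectors has $\rho(C)\le5B_{\mathcal H}(C)$ for all $C\ge0$.*

### B. The Limits of Deterministic Adaptation

We now prove a converse to Lemma 1(b). As in the static lower bound of [16], nature plays orthogonally to the learner, whose loss is therefore zero. The new task is to make one of several comparators profit while switching rarely.

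Nature maintains orthonormal comparators $v_1,\dots,v_n$, ordered from fast to slow, and watches the matrix $A_{ij}=\langle v_i,P_tv_j\rangle$. It rewards $v_j$ at rate $\mu_j$ whenever $A_{jj}$ is small. When an off-diagonal entry becomes large, it replaces the faster of the two comparators. Since $A$ is then nearly diagonal and has rank at most $m$, at least $n-m$ comparators are rewarded in every round.

It remains to show that replacements are rare. The learner can change $A_{ij}$ quickly only by discarding some of what it holds of both $v_i$ and $v_j$. It cannot discard more than nature has supplied.

**Lemma 2.** *Let $n>m\ge1$ and $d\ge m+n+1$. Let $\mu_1,\dots,\mu_n>0$ satisfy $\mu_1\le1/2$ and $\mu_{j+1}\le\mu_j/4$, and put $\mu_{n+1}=0$. Against any method that keeps $m$ vectors, an adversary who knows $\mathcal S_t$ in round $t$ can produce linear losses and comparator sequences $u^1,\dots,u^n$ such that $u^j$ has at most $128\mu_j\mu_{j+1}T$ switches and*

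$$\sum_{j=1}^n\frac{\mathbf{Reg}_T(u^j)}{\mu_j}\ge(n-m)T.$$

Each point of a profile determines an interval of constant step sizes that would attain it. Lemma 2 forbids $n$ of these intervals from being pairwise disjoint, so $n-1$ step sizes meet all of them. This gives our main theorem.

**Theorem 3.** *Let $n>m\ge1$ and $d\ge m+n+1$. For every deterministic method that keeps $m$ vectors, there is a set $\mathcal H$ of at most $n-1$ step sizes such that*

$$\rho(C)\ \ge\ \frac{n-m}{800\,n}\,B_{\mathcal H}(C)\qquad\text{for all }C\ge0.$$

*This holds even if the losses are restricted to be linear and the comparators to have at most $C/2$ switches.*

Two choices of $n$ are the most useful.

| Choice | Dimension | Step sizes | Lower bound on $\rho$ |
|---|---|---|---|
| $n=m+1$ | $d\ge2m+2$ | $m$ | $B_{\mathcal H}/(800(m+1))$ |
| $n=2m$ | $d\ge3m+1$ | $2m-1$ | $B_{\mathcal H}/1600$ |

We record three consequences.

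- In dimension four or more, every deterministic step-size rule for gradient descent is matched, up to an absolute constant, by one constant step size. The same step size works for the whole profile.
- If such a rule has static regret $O(\sqrt T)$, the matching step size is $O(T^{-1/2})$. Hence $\rho(C)=\Omega(\min\{T,\sqrt T(1+C)\})$, and tuning cannot improve the linear dependence on $C$ in [1].
- The theorem extends to the expected regret of randomized methods when nature sees $\mathcal S_t$ and the comparator may depend on the play. For gradient descent, $\mathcal S_t=\mathbb Rx_t$, so seeing the learner's action is enough.

### C. A Randomized Step Size for All Comparators

Suppose now that nature is oblivious. Define

$$\delta_t\triangleq\sup_{x\in\mathcal X}\|\nabla f_t(x)-M_t\|^2,\qquad \bar D_T\triangleq\sum_{t=1}^T\delta_t.$$

For linear losses $\bar D_T=D_T$, and for $M_t=0$ we have $\bar D_T\le T$.

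We tune the step size with the best *penalized* loss in hindsight, in which movement costs $1/\eta$ per unit. By Lemma 1(a), this computable quantity describes what step size $\eta$ can guarantee. For each candidate step size, a counter accumulates its advantage over the next smaller candidate, minus its running cost. The candidate is enabled while its counter exceeds a random threshold.

The penalized loss is a work function in the sense of [17], and the counter is a cumulative-sum statistic [18]. Exponentially distributed thresholds appear in [19]. Following a faster expert at almost no cost relative to a slower one is an idea of [20], [21]. Here these tools select the step size of a single iterate.

> **Algorithm 1: Randomly Tuned OMD**
>
> Draw $\omega$ uniformly from $(0,1)$. Set $L=\lfloor\log_2\sqrt{2T}\rfloor$, $\hat x_0=0$ and $\eta_1=1$. For $t=1,\dots,T$:
>
> 1. Play and update according to (2). Observe $f_t$ and compute $\delta_t$.
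> 2. Assign round $t$ to the epoch $e\ge1$ with $4^{e-1}\le1+\sum_{r\le t}\delta_r<4^e$. If the epoch is new, set $s=2^e$ and, for all $j$,
> $$a_j=y_j=0,\quad \theta_j=2^j/s,\quad Y_j=20s\ln(1+4^j),\quad p_j(y)=4^{-j}\big(\exp(y/(20s))-1\big).$$
> 3. Let $I$ be the rounds of this epoch so far. For $0\le j\le L$, compute
> $$W_j=\min_u\Big\{\sum_{r\in I}f_r(u_r)+C_I(u)/\theta_j\Big\}.$$
> 4. For $1\le j\le L$, set $\alpha_j=\max\{0,W_{j-1}-W_j-a_j\}$. Add $\alpha_j$ to $a_j$. Replace $y_j$ by $y_j+\alpha_j-\theta_j\delta_t$, clipped to $[0,Y_j]$.
> 5. Let $J_t$ be the largest $j\in\{1,\dots,L\}$ with $p_j(y_j)>\omega$, or $0$ if there is none. Set $\eta_{t+1}=\theta_{J_t}$.

**Theorem 4.** *Against oblivious nature, Algorithm 1 satisfies, for every comparator sequence $u$,*

$$\mathbb E\,\mathbf{Reg}_T(u)\le150\sqrt{(1+\bar D_T)(1+C_T(u))}.$$

*The same holds when $\mathcal X$ is any closed convex subset of the unit ball.*

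- With $M_t=0$, Algorithm 1 keeps one vector. Thus Theorem 3 fails for randomized methods against oblivious nature.
- Apply Theorem 4 to the minimizers and to the batched minimizers used in [22] and [2, Lemma 2]. This gives
$$\mathbb E\,\mathbf{Reg}_T(x^*)=O\Big(\sqrt{1+\bar D_T}+\min\Big\{\sqrt{(1+\bar D_T)C_T(x^*)},\ \big((1+\bar D_T)TV_T\big)^{1/3}\Big\}\Big).$$
- Step 3 solves convex programs over past losses. The theorem shows what a step-size rule can achieve, but computing this particular rule is not cheap.

## IV. Applications

### A. The Size of an Optimal Ensemble

Let $R^*(m,T)$ be the infimum of the numbers $R$ for which some deterministic method keeping $m$ vectors guarantees $\mathbf{Reg}_T(u)\le R\sqrt{T(1+C_T(u))}$ for all $u$.

**Corollary 5.** *If $d\ge3m+1$, then*

$$\max\Big\{\frac{T^{1/(4m+2)}}{800(m+1)},\ \frac{T^{1/(8m-2)}}{1600}\Big\}\le R^*(m,T)\le10\,T^{1/(4m+2)}.$$

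One vector therefore loses a factor of order $T^{1/6}$, and two vectors lose $T^{1/10}$. Uniformly over the dimension, a constant factor takes $\Theta(\log T)$ vectors. A fixed positive power of $\log T$ takes $\Theta(\log T/\log\log T)$ vectors.

### B. Competing on Every Interval

Adaptive methods [23], [24] compete with the best fixed point on every interval. See [6], [25] for the relation between this goal and dynamic regret.

Theorem 3 shows that the doubly logarithmic ensemble of Lu and Hazan [11] has the optimal order among deterministic methods. Fix $0<\epsilon\le1/8$. Suppose the regret on every interval $I$ is at most $K|I|^{1/2+\epsilon}$, where $K\ge1$ is polylogarithmic in $T$. By concavity, the regret against $k$ constant pieces is at most $KT\ell^{-1/2+\epsilon}$, where $\ell=T/k$. With $n=2m$, the theorem then forces $\mathcal H$ to meet

$$[\ell^{-1/2-2\epsilon},\ \ell^{-1/2+2\epsilon}]\qquad\text{whenever }\ell\ge(1600K)^{1/\epsilon}.$$

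Two such intervals are disjoint when their values of $\log\ell$ differ by a factor larger than $1+16\epsilon$. Hence $m=\Omega(\epsilon^{-1}\log\log T)$ as $T\to\infty$.

For interval regret, a different construction also defeats randomization.

**Theorem 6.** *Let $d\ge m+2T$. Suppose a randomized method keeps $m$ vectors and satisfies*

$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(v)\big)\le R\sqrt{|I|}$$

*for every fixed sequence of linear losses, every interval $I$ and every $v\in\mathcal X$. Then*

$$R\ge\max\Big\{\frac{T^{1/(4m+2)}}{216(m+1)^{5/2}},\ \frac{T^{1/(8m-2)}}{1600}\Big\}.$$

*Conversely, a deterministic method that keeps $m$ vectors attains $R=O\big(T^{1/(4m+2)}+\sqrt{\log(mT)}\big)$.*

Against oblivious nature, then, optimal dynamic regret takes one vector, while interval regret $\tilde O(\sqrt{|I|})$ takes $\Theta(\log T/\log\log T)$.

## V. Conclusion

For deterministic methods that combine stored vectors with gradients, the worst-case dependence on the path length is determined by the number of vectors. Each vector is worth one constant step size, up to the factor in Theorem 3. This explains why [2] had to restrict its comparator and why later methods use ensembles. Against oblivious nature, one random number removes the obstruction for dynamic regret, although not for interval regret.

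Two questions remain open. One is whether a rule like Algorithm 1 can be computed cheaply from gradients alone. The other is whether a few hidden, randomly updated vectors suffice against an adversary who sees only the actions.

## Appendix: Proofs

***Proof of Lemma 1.*** (a) The optimality conditions of the projections in (2) give

$$2\eta\langle\nabla_t,\hat x_t-u_t\rangle\le\|\hat x_{t-1}-u_t\|^2-\|\hat x_t-u_t\|^2-\|\hat x_t-\hat x_{t-1}\|^2,$$

$$2\eta\langle M_t,x_t-\hat x_t\rangle\le\|\hat x_t-\hat x_{t-1}\|^2-\|x_t-\hat x_t\|^2.$$

Add these to $2\eta\langle\nabla_t-M_t,x_t-\hat x_t\rangle\le\eta^2\|\nabla_t-M_t\|^2+\|x_t-\hat x_t\|^2$ to obtain

$$2\eta\langle\nabla_t,x_t-u_t\rangle\le\|\hat x_{t-1}-u_t\|^2-\|\hat x_t-u_t\|^2+\eta^2\|\nabla_t-M_t\|^2.$$

Over $I=[a,b]$, the differences of squares sum to

$$\big(\|\hat x_{a-1}\|^2-2\langle\hat x_{a-1},u_a\rangle\big)+\big(2\langle\hat x_b,u_b\rangle-\|\hat x_b\|^2\big)+2\sum_{t=a}^{b-1}\langle\hat x_t,u_t-u_{t+1}\rangle\le4+2C_I(u).$$

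Convexity of the losses proves (a).

(b) Round each $\eta\in\mathcal H$ up to the nearest $\eta'=2^j/\sqrt T$ with integer $j\ge0$. For each resulting value, run gradient descent from $0$ on the losses $\langle\nabla_t,\cdot\rangle$. Average the copies by exponential weights, with rate $T^{-1/2}$ and prior weight at least $2^{-j-1}$ on copy $j$. The span of the copies satisfies (1).

For losses in $[-1,1]$, exponential weights at this rate has regret at most $\sqrt T(\ln(1/\pi)+1/2)$ to an expert of prior weight $\pi$ [26]. Here that is at most $(j+2)\sqrt T\le2\eta'T$. By (a), for $C_T(u)\le C$,

$$\mathbf{Reg}_T(u)\le\tfrac52\eta'T+\frac{2+C}{\eta'}\le5\Big(\eta T+\frac{1+C}{\eta}\Big).$$

The last step uses that either $\eta'\le2\eta$ or $\eta'T=\sqrt T\le1/(2\eta)$. The regret is also at most $2T$. ∎

***Proof of Lemma 2.*** Nature maintains a matrix $U$ with orthonormal columns $v_1,\dots,v_n$. The comparator $u_t^j$ is the column $v_j$ in round $t$. Put $A=U^\top P_tU$. At the start of each round we maintain

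$$A_{jj}\le\frac38,\qquad |A_{ij}|\le\frac{2^{-|i-j|}}{16}\quad(i\ne j). \tag{3}$$

Initially the columns are chosen orthogonal to $\mathcal S_1$, so $A=0$.

*Step 1: the loss.* By (3), the absolute off-diagonal entries in each row of $A$ sum to less than $1/8$. In particular, $0\preceq A\preceq\frac12\mathrm{Id}$.

Call $j$ *held* if $A_{jj}\ge1/8$. The principal submatrix on the held indices is strictly diagonally dominant, hence invertible. Since $\operatorname{rank}A\le m$, at most $m$ indices are held.

Set $w_j=0$ for held indices and $w_j=\mu_j$ for the others. Then $\|w\|^2\le4/15$. The vector

$$h=(\mathrm{Id}-P_t)\,U(\mathrm{Id}-A)^{-1}w$$

satisfies

$$h\perp\mathcal S_t,\qquad U^\top h=w,\qquad \|h\|^2=w^\top(\mathrm{Id}-A)^{-1}w\le8/15.$$

Since $d\ge m+n+1$, there is a unit vector $\xi$ orthogonal to $\mathcal S_t$ and to all columns of $U$. Nature plays

$$f_t(x)=-\langle g,x\rangle,\qquad g=h+\sqrt{1-\|h\|^2}\,\xi.$$

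Thus $g$ is a unit vector orthogonal to $\mathcal S_t$. We have $f_t(x_t)=0$ and $f_t(v_j)=-w_j$, so

$$\sum_{j=1}^n\frac{f_t(x_t)-f_t(v_j)}{\mu_j}\ge n-m.$$

Summing over rounds gives the regret claim.

*Step 2: restoring (3).* The projector onto $\mathcal S_t+\mathbb Rg$ is $P_t+gg^\top$. By (1), $P_{t+1}\preceq P_t+gg^\top$. Therefore

$$A'\triangleq U^\top P_{t+1}U=A+ww^\top-E^t\qquad\text{for some }E^t\succeq0. \tag{4}$$

A diagonal entry can increase only when it is below $1/8$, and then by at most $1/4$. So $A'_{jj}\le3/8$.

Call a pair $i<j$ *violated* if $|A'_{ij}|>2^{i-j}/16$. Nature replaces every column $v_i$ that is the smaller index of a violated pair. It chooses the new columns to be orthonormal, and orthogonal to $\mathcal S_{t+1}$ and to the retained columns. This is possible because $d\ge m+n$. The corresponding rows and columns of $A'$ become zero and all other entries are unchanged. Hence (3) holds in round $t+1$.

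*Step 3: counting switches.* The entry $A_{jj}$ starts at zero, stays nonnegative, and is never increased by a replacement. Summing (4) gives

$$\sum_tE^t_{jj}\le\mu_j^2T.$$

Since $E^t\succeq0$, we have $|E^t_{ij}|\le(E^t_{ii}E^t_{jj})^{1/2}$. By Cauchy–Schwarz, the total increase of $|A_{ij}|$ over all updates (4) is at most

$$\mu_i\mu_jT+\sum_t\big(E^t_{ii}E^t_{jj}\big)^{1/2}\le2\mu_i\mu_jT.$$

Replacements never increase $|A_{ij}|$. Each violation of $(i,j)$ is followed by a decrease of more than $2^{i-j}/16$. So this pair is violated at most $32\cdot2^{j-i}\mu_i\mu_jT$ times, and $v_i$ is replaced at most

$$32\mu_iT\sum_{j>i}2^{j-i}\mu_j\le32\mu_i\mu_{i+1}T\sum_{k\ge1}2^k4^{1-k}=128\mu_i\mu_{i+1}T$$

times. ∎

***Proof of Theorem 3.*** For $1\le k\le T$, let $\sigma_k$ be the worst regret of the method over linear losses and comparators with fewer than $k$ switches. The method is deterministic, so nature can compute $x_t$ and $\mathcal S_t$.

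We first note that $\sigma_k\ge\sqrt{kT/2}$. Divide time into $k$ blocks of length at least $T/(2k)$. Following [16], play unit gradients orthogonal to $x_t$ and to the sum of the earlier gradients in the block. The learner's loss is zero, while the best fixed point on a block of length $\ell$ has loss $-\sqrt\ell$.

Put $\kappa=2n/(n-m)$ and $r_k=\kappa\sigma_k$, so that $r_k^2\ge2kT$. Call $k$ *relevant* if $r_k\le T/2$. To each relevant $k$ associate the interval

$$Q_k=\Big[\frac{k}{128\,r_k},\ \frac{r_k}{T}\Big].$$

Its right endpoint is at most $1/2$ and at least $256$ times its left endpoint.

Suppose that $Q_{k_1},\dots,Q_{k_n}$ are pairwise disjoint, listed from right to left. Let $\mu_j=r_{k_j}/T$. Disjointness gives $\mu_{j+1}<k_j/(128r_{k_j})$. Hence the hypotheses of Lemma 2 hold, and $128\mu_j\mu_{j+1}T<k_j$ for every $j$. The lemma yields

$$(n-m)T\le\sum_{j=1}^n\frac{\sigma_{k_j}}{\mu_j}=\frac{nT}{\kappa}=\frac{(n-m)T}{2},$$

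a contradiction.

Now select the interval with the smallest right endpoint, put that endpoint in $\mathcal H$, discard all intervals containing it, and repeat. The selected intervals are pairwise disjoint. Thus $|\mathcal H|\le n-1$, and $\mathcal H$ meets every $Q_k$. If no $k$ is relevant, take $\mathcal H=\{1\}$.

Given $C\ge0$, let $k=\min\{T,1+\lfloor C/2\rfloor\}$. A comparator with fewer than $k$ switches has at most $C/2$ switches and path length at most $C$. So $\rho(C)\ge\sigma_k$.

If $k$ is not relevant, then $B_{\mathcal H}(C)\le T<2r_k$. If $k$ is relevant, then $k<T$ because $r_T\ge\sqrt2\,T$, and so $1+C\le3k$. Choosing $\eta\in\mathcal H\cap Q_k$ gives

$$B_{\mathcal H}(C)\le\eta T+3k/\eta\le385\,r_k.$$

In both cases $B_{\mathcal H}(C)\le770\,\frac{n}{n-m}\,\sigma_k$, which proves the theorem.

Both adversaries above succeed on every realization of a randomized method whose memory is visible. Defining $\sigma_k$ as the worst expected regret against such adversaries proves the extension stated after the theorem. ∎

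***Proof of Theorem 4.*** Nature is oblivious, so the epochs and all quantities in steps 2–4 of the algorithm are deterministic. Fix an epoch and number its rounds $1,\dots,\tau$. Within it, $s\ge2$ and $\sum_t\delta_t\le s^2$.

Let $W_j(I)$ be the minimum in step 3 for an arbitrary interval $I$. Write $W_j(t)=W_j([1,t])$ and $W_j(0)=0$. Let $a_j(t)$, $\alpha_j(t)$ and $y_j(t)$ be the values computed in round $t$. Then

$$a_j(t)=\max_{0\le r\le t}\big(W_{j-1}(r)-W_j(r)\big),\qquad \alpha_j(t)=a_j(t)-a_j(t-1)\ge0.$$

*Step 1: the advantages are nearly monotone.* Restricting and concatenating comparators shows that, for $r\le t$,

$$0\le W_j(t)-W_j(r)-W_j((r,t])\le2/\theta_j. \tag{5}$$

Also $W_{j-1}(I)\ge W_j(I)$ for every $I$. It follows that

$$W_{j-1}(t)-W_j(t)\ge W_{j-1}(r)-W_j(r)-2/\theta_j.$$

Thus $a_j(t)$ exceeds $W_{j-1}(t)-W_j(t)$ by at most $2/\theta_j$. Define $G_j(t)=W_0(t)-\sum_{i=1}^ja_i(t)$. Since $\sum_{i\ge1}2/\theta_i\le2s$,

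$$G_j(t)\le W_j(t)\le G_j(t)+2s. \tag{6}$$

*Step 2: separating the candidates.* Let $I=(r,t]$ be a maximal stretch of the epoch on which $J$ equals some $j$. All its rounds except possibly the first use step size $\theta_j$. The first round costs at most $2$ against any comparator. Lemma 1(a), followed by (5) and (6), bounds the learner's loss on $I$ by

$$W_j(I)+2+\frac2{\theta_j}+\frac{\theta_j}2\sum_{l\in I}\delta_l\ \le\ G_j(t)-G_j(r)+5s+\frac{\theta_j}2\sum_{l\in I}\delta_l.$$

Let $b_j(t)=\mathbf 1\{p_j(y_j(t))>\omega\}$, with $b_j(0)=0$. Let $N_j$ count the changes of $b_j$ from $0$ to $1$. There are at most $1+2\sum_jN_j$ stretches. Moreover,

$$\sum_{j=1}^{J_t}\alpha_j(t)\ge\sum_{j=1}^Lb_j(t)\alpha_j(t),\qquad \theta_{J_t}\le\theta_0+\sum_{j=1}^Lb_j(t)\theta_j.$$

Summing over the stretches gives

$$\sum_{t=1}^\tau f_t(x_t)\le W_0(\tau)+\tfrac{11}2s+\sum_{j=1}^L\Lambda_j,\qquad \Lambda_j\triangleq10sN_j+\sum_{t=1}^\tau b_j(t)\Big(\frac{\theta_j\delta_t}2-\alpha_j(t)\Big). \tag{7}$$

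*Step 3: one candidate.* Fix $j$, suppress it from the notation, and write $y_t$ and $\alpha_t$ for $y_j(t)$ and $\alpha_j(t)$. The function $p$ increases from $p(0)=0$ to $p(Y)=1$. Hence $\mathbb E\,b(t)=p(y_t)$, and

$$\mathbb EN=\sum_t\big(p(y_t)-p(y_{t-1})\big)_+=p(y_\tau)+\sum_t\big(p(y_{t-1})-p(y_t)\big)_+.$$

Define the potential and the overflow of the counter by

$$F(y)=\int_0^yp(z)\,dz=20s\,p(y)-4^{-j}y,\qquad o_t=(y_{t-1}+\alpha_t-\theta\delta_t-Y)_+.$$

We claim that

$$10s\big(p(y_{t-1})-p(y_t)\big)_++p(y_t)\Big(\frac{\theta\delta_t}2-\alpha_t\Big)\le F(y_{t-1})-F(y_t)-o_t+\frac{4^{-j}\theta\delta_t}2. \tag{8}$$

Suppose first that $y_t\ge y_{t-1}$. Clipping occurs only where $p$ is $0$ or $1$, so

$$p(y_t)(\alpha_t-\theta\delta_t)=p(y_t)(y_t-y_{t-1})+o_t\ge F(y_t)-F(y_{t-1})+o_t.$$

This implies (8).

Suppose instead that $z=y_{t-1}-y_t>0$. Then $o_t=0$ and $z\le\theta\delta_t$. Put $\Delta=F(y_{t-1})-F(y_t)$, so that $\Delta\ge p(y_t)z\ge0$. The first term in (8) equals $(\Delta+4^{-j}z)/2$. The second term is zero if $y_t=0$. Otherwise $z=\theta\delta_t-\alpha_t$, and the second term is at most $p(y_t)z/2\le\Delta/2$. This proves (8).

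Sum (8), and use $10s\,p(y_\tau)-F(y_\tau)\le4^{-j}Y_j$, $Y_j\le33js$ and $\theta_j\sum_t\delta_t\le2^js$. We obtain

$$\mathbb E\Lambda_j\le4^{-j}(33j+2^{j-1})s-\sum_to_t. \tag{9}$$

The recursion for the counter also gives

$$\sum_to_t\ge\sum_t(\alpha_t-\theta\delta_t)-y_\tau\ge a_j(\tau)-(2^j+33j)s. \tag{10}$$

*Step 4: summation.* Fix $0\le i\le L$. In (9), use (10) for $j\le i$ and $o_t\ge0$ for $j>i$. We have

$$\tfrac{11}2+\sum_{j\ge1}4^{-j}(33j+2^{j-1})\le21,\qquad \sum_{j=1}^i(2^j+33j)\le35(2^i-1).$$

So (7) and (6) yield

$$\mathbb E\sum_{t=1}^\tau f_t(x_t)\le G_i(\tau)+35\cdot2^is\le W_i(\tau)+35\cdot2^is.$$

Let $C=C_T(u)$, and take the largest $i$ with $2^i\le\sqrt{1+C}$. Then $i\le L$ because $1+C\le2T$. The expected regret in the epoch is at most

$$2^{-i}sC+35\cdot2^is\le37s\sqrt{1+C}.$$

The values of $s$ over all epochs sum to at most $4\sqrt{1+\bar D_T}$, which proves the bound. The argument used only that $\mathcal X$ is a closed convex subset of the unit ball. ∎

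***Proof of Corollary 5.*** Let $|\mathcal H|\le N$ and $R=T^{1/(4N+2)}$. For $i=0,\dots,N$, define $C_i\ge0$ by $1+C_i=TR^{-4i-2}$. Then

$$R\sqrt{T(1+C_i)}=TR^{-2i}\le T.$$

If $B_{\mathcal H}(C_i)$ is smaller than this value, $\mathcal H$ meets $(R^{-2i-2},R^{-2i})$. These $N+1$ intervals are disjoint, so $B_{\mathcal H}(C_i)\ge R\sqrt{T(1+C_i)}$ for some $i$. Theorem 3 with $n=m+1$ and with $n=2m$ gives the lower bounds.

For the upper bound, take $R=T^{1/(4m+2)}$ and $\mathcal H=\{R^{-2},R^{-4},\dots,R^{-2m}\}$. Put $z=\sqrt{(1+C)/T}$, so that $z\ge R^{-2m-1}$. If $z\ge1/R$, then $T\le RzT$. Otherwise some $\eta\in\mathcal H$ is within a factor $R$ of $z$. In both cases $B_{\mathcal H}(C)\le2RzT$, and Lemma 1(b) applies. ∎

***Proof of Theorem 6.*** A single round with a unit gradient orthogonal to $\mathcal S_1$ shows that $R\ge1$. Take $n\in\{m+1,2m\}$, and define the integers

$$q=\frac{6n}{n-m},\qquad N=\lceil2q^3R^2\rceil,\qquad \Gamma_j=(2qN)^j.$$

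For $j\ge1$, put

$$\mu_j=\frac1{q^2\Gamma_{j-1}},\qquad b_j=q^3\Gamma_{j-1}^2,\qquad \ell_j=2Nb_j,$$

and let $\ell_0=0$. Then $b_j\mu_j^2=1/q$, $b_j\mu_j=q\Gamma_{j-1}$ and $\ell_{j-1}\le b_j$.

*The losses.* A unit vector is *fresh* if it is orthogonal to $\mathcal S_1$ and to all vectors introduced earlier. Every loss will have the form

$$f_t(x)=-\langle g_t,x\rangle,\qquad g_t=\mu v+\sqrt{1-\mu^2}\,\xi_t,$$

where $v$ is an already introduced unit vector and $\xi_t$ is fresh. We call $\mu$ the *signal* of the round. At most two vectors are introduced per round, so dimension $m+2T$ suffices. By (1), $\xi_t\perp\mathcal S_t$ on every realization. The learner's gain in the round is therefore $\mu\langle v,x_t\rangle\le\mu$.

Let $\beta=\|(\mathrm{Id}-P_t)v\|^2\le1$. The only direction that can enter the memory is $(\mathrm{Id}-P_t)g_t$. Hence

$$\|P_{t+1}v\|^2\le\|P_tv\|^2+\frac{\mu^2\beta^2}{\mu^2\beta+1-\mu^2}\le\|P_tv\|^2+\mu^2. \tag{11}$$

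*Claim.* Any fixed prefix of such losses, of length at most $T-\ell_j$, has a fixed continuation, called a *$j$-episode*, with the following properties.

1. Its length is at most $\ell_j$, and its total signal is at most $\Gamma_j$.
2. Its losses use only vectors introduced within it.
3. Among these are orthonormal vectors $v_1,\dots,v_j$ with $\mathbb E\|Pv_i\|^2\ge1-5/q$ for every $i$, where $P$ projects onto the memory immediately after the episode.

We use induction on $j$. A $0$-episode is empty. For $j\ge1$, introduce a fresh $v$ and repeat the following $N$ times: play a block of $b_j$ rounds with direction $v$ and signal $\mu_j$, then append a $(j-1)$-episode for the current prefix.

The resulting interval has length at most $N(b_j+\ell_{j-1})\le\ell_j$, so there is room for each use of the induction hypothesis. Its total signal is at most $N(q+1)\Gamma_{j-1}\le\Gamma_j$.

On this interval the comparator $v$ gains $Nq\Gamma_{j-1}$. The learner gains at most $N\Gamma_{j-1}$ in the appended episodes. Its expected regret is at most

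$$R\sqrt{\ell_j}=R\sqrt{2Nq^3}\,\Gamma_{j-1}\le N\Gamma_{j-1}.$$

Its expected gain in the blocks is therefore at least $N(q-2)\Gamma_{j-1}$. So in some round $t$ of some block, $\mathbb E\langle v,x_t\rangle\ge1-2/q$. Since $\langle v,x_t\rangle\le\|P_tv\|$, Jensen's inequality gives $\mathbb E\|P_tv\|^2\ge1-4/q$. By (11), this expectation is at least $1-5/q>0$ at the start of that block.

That block is not the first, because $v$ was fresh. Cut the continuation immediately before it, and set $v_j=v$. Deleting future losses does not change the law of the memory at the cut. The cut is also the end of a $(j-1)$-episode, which supplies $v_1,\dots,v_{j-1}$. This proves the claim.

*The lower bound.* If $T\ge\ell_n$, an $n$-episode after the empty prefix gives

$$m\ge\mathbb E\operatorname{tr}P\ge n(1-5/q)>m,$$

which is impossible. Since $N\le3q^3R^2$ and $n\ge2$, we conclude that

$$T<\ell_n=q^2(2qN)^{2n-1}\le(6q^5R^2)^{2n-1}.$$

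Thus $R>T^{1/(4n-2)}/\sqrt{6q^5}$. The two choices of $n$ give the stated bounds.

*The upper bound.* Let $R_0=T^{1/(4m+2)}$. Run $m$ copies of gradient descent on the losses $\langle\nabla_t,\cdot\rangle$, with step sizes $R_0^{-2},\dots,R_0^{-2m}$. Average them with the deterministic experts algorithm of [27], whose regret on every interval $I$ is $O(\sqrt{|I|\log(mT)})$ for bounded losses. The span of the copies satisfies (1).

If $|I|\le R_0^2$, the regret on $I$ is at most $2|I|\le2R_0\sqrt{|I|}$. Otherwise one step size is within a factor $R_0$ of $|I|^{-1/2}$. By Lemma 1(a), that copy has regret at most $3R_0\sqrt{|I|}$ on $I$. Adding the regret of the experts algorithm completes the proof. ∎
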